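# The Limits of Risk-Monotonicity in Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves of standard algorithms can go up as data is added. A series of results has shown that this can be repaired, at little cost in convergence rates, when the risk is the expectation of a loss. We show that this condition marks a real boundary. For a broad class of integrated error measures in density estimation and probability prediction, a consistent learner with a monotone learning curve exists if and only if the error is an excess expected loss. Among $f$-divergences of moderate growth, only the Kullback–Leibler divergence qualifies. In total variation, every consistent density estimator has an error that asymptotically doubles infinitely often on a generic density. More precisely, an error $u$ can be forced to rise to $2u-u^2$, and this is sharp. We then determine the polynomial rates that are compatible with monotonicity under smoothness. A monotone learner can be minimax, up to logarithms, for all smoothness levels in $[\beta_0,\beta_1]$ if and only if $\beta_1\le 4\beta_0$.

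## 1 Introduction

A learning curve records the expected error of an algorithm as a function of the sample size. Consistency says where the curve ends, but says little about how it gets there. The curve of an empirical risk minimizer can oscillate indefinitely [17], and interpolating methods display the peak known as double descent [5]. In both cases, a user who pays for more data can receive a worse model.

Devroye, Györfi and Lugosi [12] asked whether a universally consistent classifier can avoid this. Viering, Mey and Loog [26] posed the question for general learning problems. The main answers have been positive. Mhammedi [18] gave a wrapper for bounded losses that is monotone with high probability and preserves excess risk rates, including fast ones. Pestov [21] constructed a universally consistent classifier that is exactly monotone in expectation. Bousquet et al. [7] showed that every multiclass classifier can be made monotone. Together, these results suggest that non-monotonicity is a defect of particular algorithms, and one that is cheap to remove.

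In all of these results the risk is the expectation of a loss, so two hypotheses can be compared on data. Many basic measures of error do not have this form. Examples are the total variation or Hellinger error of a density estimate, and the absolute error of a predicted probability. Consistent learners for these problems have been known for decades [11]. This leads to the following question.

> *For which problems can non-monotonic behavior be avoided, and what does avoiding it cost?*

**Contributions.** We answer the first part for error measures of the form $\int d(f(x),h(x))\,dx$, and the second part for smooth densities in total variation. Our negative results apply to all learners, including randomized and computationally unbounded ones.

1. *A characterization.* We identify the exact factor by which learning curves can be forced to rise (Theorem 3). It equals one if and only if the error is the excess risk of a loss function (Theorem 4). The expected-loss framework of [18] is therefore necessary within this class of problems.

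2. *Unavoidable multiple descent.* No consistent density estimator is monotone in total variation, even eventually. The high-probability and summable-slack relaxations of [18] fail too. We determine the exact height of the ascents that can be forced (Theorem 6).

3. *The price in rates.* A known lower bound $\beta_0$ on smoothness restores monotonicity, but limits adaptation. We characterize all achievable rate exponents (Theorem 7). A monotone learner can be minimax on $[\beta_0,2\beta_0]$ and on one further interval $[\gamma,2\gamma]$, and on no larger set.

To our knowledge, neither the impossibility nor the threshold $\beta_1=4\beta_0$ was previously known.

**Approach Overview.** A learner with a fixed sample size cannot see sufficiently fine oscillations of a density. We build a density with two scales of oscillation. Consistency forces the learner to output first the average over both scales, and later the average over the finer scale only. Thus every consistent learner can be made to follow a prescribed martingale. Monotonicity then requires that conditioning never increases the error, and this inequality forces the error to be an excess expected loss.

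For rates, the time needed to learn an oscillation of smoothness $2\beta$ is also the time needed to detect one of smoothness $\beta$. Each scale of the construction therefore uses a factor of two in smoothness. Our matching wrapper has two kinds of update. It makes a large update when a confidence ball certifies an improvement. It makes a small update without such a certificate, and pays for it by withdrawing noise that it had deliberately added. Each kind of update supplies one factor of two.

**Related Works.** Updating only after a statistical test is the idea behind the wrappers in [18, 27]. Adding noise and withdrawing it to pay for possible mistakes is due to Bousquet et al. [7]. We use both ideas. Monotonicity has also been established for specific procedures, including tuned ridge regression [19, 20] and maximum likelihood in some well-specified models [24].

Hiding structure at fine scales is the classical route to arbitrarily slow convergence [6, 10]. Those results bound the level of a learning curve, whereas we force its direction to change. Our quantitative lower bound uses the mixture method of nonparametric testing [14]. Honest $L^2$ confidence balls are known to adapt over $[\beta,2\beta]$ and no further [8, 22], and our Lemma 9 is a version of the construction in [22].

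The last step of our characterization is a form of Savage's theorem on scoring rules for the mean [3, 23], for which we include a proof without differentiability. It is also known that the Kullback–Leibler divergence is the only $f$-divergence of Bregman type [1, 15]. What is new here is that monotonicity of *any* consistent learner forces this structure.

**Outline.** Section 2 gives the setting. Section 3 determines when monotonicity is achievable, and Section 4 determines its price. Section 5 discusses open questions. Technical lemmas are in Appendix A, and the proofs for Sections 3 and 4 are in Appendices B and C.

## 2 Preliminaries

**Setting and Notation.** Let $\mathcal Y$ be a finite set. The observations $Z_i=(X_i,Y_i)\in[0,1]\times\mathcal Y$ are i.i.d. with density $f:[0,1]\to\mathbb R_+^{\mathcal Y}$. Writing $|a|=\sum_y|a_y|$, we thus have $\int|f|=1$.

A *learner* maps $Z_{1:n}$ and an independent random seed to a function $h_n:[0,1]\to\mathcal A$, where $\mathcal A\subseteq\mathbb R_+^{\mathcal Y}$. We require $h_n(x)$ to be jointly measurable in the data, the seed and $x$. Given a local error $d$, define

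$$
L_f(h)=\int_0^1 d(f(x),h(x))\,dx,\qquad
L_n(f)=\mathbf E[L_f(h_n)\mid Z_{1:n}],\qquad
R_n(f)=\mathbf E_f[L_n(f)].
$$

Our general results concern the set $\mathcal F$ of all densities with values in a set $\mathcal K\subseteq\mathcal A$.

**Assumption 1.** The set $\mathcal K$ is compact and convex, has more than one point, and has a point $a_0$ with $|a_0|=1$ in its relative interior. The function $d:\mathcal K\times\mathcal A\to[0,\infty]$ satisfies the following.

1. It is continuous, it is finite on $\mathcal K\times\mathcal K$, and $d(a,a)=0$.
2. If $d(a_k,b_k)\to0$, then $|a_k-b_k|\to0$.
3. For some $C$, we have $d(a',b)\le C(1+d(a,b))$ for all $a,a'\in\mathcal K$ and $b\in\mathcal A$.

There are two main examples.

- *Probability prediction.* Here $\mathcal K=\mathcal A$ is the probability simplex. Then $X$ is uniform and $f(x)$ is the conditional law of $Y$. Any finite continuous $d$ that vanishes exactly on the diagonal is allowed.
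- *Density estimation.* Here $\mathcal Y$ is a singleton, $\mathcal K=[1/B,B]$ with $B>1$, and $\mathcal A=[0,\infty)$.

**Definition 1 (Risk Monotonicity).** A learner is *monotone* at $f$ if $R_{n+1}(f)\le R_n(f)$ for all $n\ge1$. It is *eventually monotone* at $f$ if this holds beyond some sample size, which may depend on $f$.

**Definition 2 (Consistency).** A learner is *consistent* at $f$ if $R_n(f)\to0$.

A property holds *on* a class if it holds at every member. It holds for a *generic* member if it holds on a countable intersection of sets that are open and dense in the $L^1$ metric. The classes for which we use this term are complete, so generic members are dense by Baire's theorem.

**Additional useful definitions.** We write $\mathrm{TV}(f,h)=\frac12\int|f-h|$. In the results specific to total variation, $\mathcal Y$ is a singleton and learners output probability densities. A *level-$k$ cell* is a dyadic interval of length $2^{-k}$, and $f_k$ is the function obtained by averaging $f$ over each level-$k$ cell.

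## 3 When Is Risk Monotonicity Achievable?

In this section, we show that the ascents forced on a consistent learner are governed by a single constant. Let $\Gamma(d)\in[1,\infty]$ be the infimum of the numbers $\Gamma\ge1$ such that

$$
\mathbf E\,d(\xi,\mathbf E[\xi\mid\mathcal P])\le \Gamma\cdot\mathbf E\,d(\xi,\mathbf E\xi) \tag{1}
$$

for every $\mathcal K$-valued random variable $\xi$ on a finite probability space and every partition $\mathcal P$ of that space.

**Theorem 3 (Optimal Ascent Factor).** *Suppose Assumption 1 holds.*

*(a) Let $1\le\Gamma<\Gamma(d)$, and take any learner that is consistent on $\mathcal F$. For a generic $f\in\mathcal F$, there are arbitrarily large $n$, and $m>n$, such that $R_m(f)>\Gamma R_n(f)$.*

*(b) There is a learner with outputs in $\mathcal F$, consistent on $\mathcal F$, with the following property. For every $\Gamma>\Gamma(d)$, there is an $N$ such that $R_m(f)\le\Gamma R_n(f)$ for all $f\in\mathcal F$ and $m\ge n\ge N$.*

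The next theorem describes the case $\Gamma(d)=1$.

**Theorem 4 (Characterization).** *Under Assumption 1, the following are equivalent.*

1. *Some learner is consistent and monotone on $\mathcal F$.*
2. *Some learner is consistent and eventually monotone on $\mathcal F$.*
3. *$\Gamma(d)=1$.*
4. *For all $b,b'\in\mathcal K$, the map $a\mapsto d(a,b)-d(a,b')$ is affine on $\mathcal K$.*
5. *There is a bounded loss $\ell$ such that $L_f(h)=\mathbf E_f[\ell(h,Z)-\ell(f,Z)]$ for all $f,h\in\mathcal F$.*

For example, consider predicting the probability of a binary label with error $|a-b|^p$, where $p>0$. Condition 4 holds only for $p=2$. Indeed, $(1-a)^p-a^p$ is affine only for $p\in\{1,2\}$, and $|a-1/2|-a$ is not affine. So labels can be learned monotonically [21], and their probabilities can be learned monotonically in squared error, but not in absolute error.

We next apply the theorem to $f$-divergences. Let $\varphi:(0,\infty)\to[0,\infty)$ be convex and vanish only at $1$. Put $\varphi^*(v)=v\varphi(1/v)$, with $\varphi^*(0)$ defined as a limit, and let $D_\varphi(f\|h)=\int h\,\varphi(f/h)$. We say that $D_\varphi$ has *moderate growth* if

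$$
\varphi^*(2v)+\varphi^*(v/2)\le C(1+\varphi^*(v))\qquad\text{for some $C$ and all } v>0.
$$

This covers total variation, squared Hellinger distance, Jensen–Shannon divergence, $\chi^2$-divergence, and both directions of the Kullback–Leibler divergence.

**Corollary 5.** *Let $D_\varphi$ have moderate growth. Suppose some learner is consistent and eventually monotone under $D_\varphi$ at every density bounded away from zero and infinity. Then $D_\varphi(f\|h)$ is a positive multiple of $\mathrm{KL}(f\|h)$.*

*Conversely, under $\mathrm{KL}(f\|h)$, some learner is consistent and monotone at every density with $\int f\ln f<\infty$.*

For total variation we can say more. The next result needs no bounds on the density, and consistency is needed only on a dense model. Let $\mathcal D$ be the set of all densities on $[0,1]$.

**Theorem 6 (Total Variation).** *Let $\mathcal G$ be a dense subset of $\mathcal D$. Parts (a) and (b) hold for every learner that is consistent on $\mathcal G$ in total variation.*

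*(a) For every $u\in(0,1)$, $\delta>0$ and $N$, there are $f\in\mathcal G$ and $m>n\ge N$ such that*

$$
|R_n(f)-u|<\delta,\qquad |R_m(f)-(2u-u^2)|<\delta .
$$

*(b) Fix a sequence $a_n\to0$ and a function $\tau:\mathbb N\to\mathbb N$. For a generic $f\in\mathcal D$, there are $n_j\to\infty$ and $m_j>\max\{n_j,\tau(n_j)\}$ such that*

$$
\frac{R_{m_j}(f)}{R_{n_j}(f)}\to2,\qquad
\frac{L_{m_j}(f)}{L_{n_j}(f)}\to2\ \text{ a.s.},\qquad
R_{m_j}(f)-R_{n_j}(f)\ge a_{n_j}.
$$

*(c) Some learner is consistent on $\mathcal D$ and satisfies*

$$
R_m(f)\le 2R_n(f)-R_n(f)^2\qquad\text{for all } f\in\mathcal D \text{ and } m\ge n\ge1 .
$$

The almost sure statement in (b) excludes high-probability monotonicity in the sense of [18]. The last statement in (b) excludes $R_{n+1}\le R_n+n^{-b}$ for any $b>1$. Taking $\tau(n)=2^{2^n}$ shows that even a doubly exponential increase in the sample size can hurt.

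The theorem also holds for densities on $\mathbb R^p$. A measure isomorphism between the Gaussian and uniform measures identifies the two sets of densities and preserves total variation. We may then take $\mathcal G$ to be the finite Gaussian mixtures, or the smooth densities.

## 4 The Price of Risk Monotonicity

The densities in Section 3 oscillate at scales that depend on the learner. In this section, we rule this out by giving the learner a lower bound on smoothness. We then ask which rates in total variation are compatible with monotonicity.

Fix $B\ge2$. Let $H(\beta)$ consist of the densities $f\le B$ that, for every $k\ge1$, lie within uniform distance $Bk^{-\beta}$ of a trigonometric polynomial of degree less than $k$. These are the densities in a periodic Hölder–Zygmund ball of order $\beta$ [9], normed so that the classes shrink as $\beta$ grows.

The minimax rate on $H(\beta)$ is $n^{-\beta/(2\beta+1)}$. Without monotonicity, one estimator can attain these rates, up to logarithms, over any bounded range of $\beta$ [13, 16, 25].

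Fix $\beta_0>0$. For $\gamma\ge2\beta_0$, define

$$
s_\gamma(\beta)=\begin{cases}\min\{\beta,2\beta_0\},&\beta_0\le\beta<\gamma,\\ \min\{\beta,2\gamma\},&\beta\ge\gamma,\end{cases}
\qquad\text{and}\qquad
r_n(s)=\Big(\frac{\ln n}{n}\Big)^{s/(2s+1)} .
$$

**Theorem 7 (Achievable Rates).** *Let $s:[\beta_0,\infty)\to(0,\infty)$ satisfy $s(\beta)\le\beta$. The following are equivalent.*

1. *Some learner is monotone on $H(\beta_0)$ and satisfies, for every $\beta\ge\beta_0$,*
$$
\sup_{f\in H(\beta)}R_n(f)\le n^{-s(\beta)/(2s(\beta)+1)+o(1)} .
$$
2. *There is a $\gamma\ge2\beta_0$ such that $s\le s_\gamma$.*

Taking $s(\beta)=\min\{\beta,\beta_1\}$ gives the threshold announced in the abstract.

**Corollary 8.** *A learner that is monotone on $H(\beta_0)$ can attain the minimax exponent for all $\beta\in[\beta_0,\beta_1]$ if and only if $\beta_1\le4\beta_0$.*

Beyond this threshold, monotonicity costs a power of $n$. Below it, our construction loses only a logarithmic factor. The construction uses estimators that come with an error bar.

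**Lemma 9 (cf. [22]).** *For every $\gamma>0$ and $\kappa\ge1$, there are constants $C,n_0$ with the following property. From $n\ge n_0$ observations, one can compute a density $\hat h$ and a radius $\rho\ge1/n$ such that, for all $\beta\ge\gamma$ and $f\in H(\beta)$,*

$$
\mathbf P_f\big[\mathrm{TV}(f,\hat h)\le\rho\le C\,r_n(\min\{\beta,2\gamma\})\big]\ge1-n^{-\kappa}.
$$

Set $\kappa=4+2/\beta_0$. Apply Lemma 9 to the first $2^j$ observations twice, with smoothness parameters $\beta_0$ and $\gamma$. Call the results $(h_j^0,\rho_j^0)$ and $(h_j^1,\rho_j^1)$. The first radius is reliable throughout $H(\beta_0)$. The second can be much smaller, but may be wrong outside $H(\gamma)$.

Let $h_{\rm bad}$ be the uniform density on $[0,1/(4B)]$. Its error is at least $3/4$ for every $f\le B$. The wrapper holds a pair $(h,\rho)$, which stands for the randomized hypothesis equal to $h_{\rm bad}$ with probability $8\rho$ and to $h$ otherwise.

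---

**Algorithm 1: A Monotone Adaptive Wrapper**

**Require:** $n$ observations and a starting stage $j_0=j_0(\beta_0,\gamma,B)$.

1. If $n<2^{j_0}$, return $h_{\rm bad}$. Otherwise set $(h,\rho)=(h_{\rm bad},1/8)$ and $J=\lfloor\log_2n\rfloor$.
2. For $j=j_0,\dots,J$, offer first $(h',\rho')=(h_j^0,\rho_j^0)$ and then $(h',\rho')=(h_j^1,\rho_j^1)$. For each offer:
   - Compute $D=\mathrm{TV}(h,h')$ and $U=\mathrm{TV}(h',h_j^0)+\rho_j^0$.
   - Replace $(h,\rho)$ by $(h',\rho')$ if $U\le1/4$, $\rho'\le1/32$, and at least one of the following holds:
   $$D\le4(\rho-\rho')\quad\text{(paid update)},\qquad D\ge2U+8\rho'\quad\text{(certified update)}.$$
3. With probability $2^{-J}$, return $h_{\rm bad}$. Otherwise return the randomized hypothesis $(h,\rho)$.

---

**Proposition 10.** *For every $\gamma\ge2\beta_0$ and a sufficiently large $j_0$, Algorithm 1 is monotone on $H(\beta_0)$. Moreover, there is a constant $C$ such that*

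$$
\sup_{f\in H(\beta)}R_n(f)\le C\,r_n(s_\gamma(\beta))\qquad\text{for all }\beta\ge\beta_0,\ n\ge2 .
$$

The converse shows that faster rates force the error to nearly double. Below, $\mathbf 1$ is the uniform density.

**Proposition 11.** *Let $2\beta_0<s\le\beta$ and $s'>2\beta$. Suppose a learner satisfies*

$$
\sup_{f\in H(\beta)}R_n(f)\le n^{-s/(2s+1)+o(1)},\qquad R_n(\mathbf 1)\le n^{-s'/(2s'+1)+o(1)}.
$$

*Then, for every $\delta\in(0,1)$ and $N$, there are an infinitely differentiable $f\in H(\beta_0)$ and $m>n\ge N$ such that $R_m(f)>(2-\delta)R_n(f)$.*

In particular, every estimator that adapts over a range with $\beta_1>4\beta_0$ has such ascents at arbitrarily large sample sizes.

## 5 Discussion and Future Work

Our aim was to understand how far the positive results on risk monotonicity extend. Among the error measures of Assumption 1, they extend exactly to excess expected losses. For every other such measure, multiple descent is a property of the problem, and no regularization or tuning can remove it while preserving consistency. Under smoothness assumptions, monotonicity in total variation is possible, but it competes with adaptation.

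Several questions remain. Theorem 7 determines exponents, and we do not know whether a logarithmic loss is necessary at $\beta_1=4\beta_0$. Our positive results use randomization, as do those of [7, 18], and it would be interesting to find natural deterministic estimators with the same guarantees. Finally, Theorem 4 concerns the full nonparametric class $\mathcal F$. It does not address which restricted hypothesis classes admit monotone learners under a given loss.

## A Technical Results

We use two standard facts about weak-* convergence in $L^\infty$.

- If $w$ is bounded, measurable and periodic, then $w(Mx)$ converges weak-* to the mean of $w$ as $M\to\infty$.
- If uniformly bounded sequences converge weak-* to $1$ on each of finitely many probability spaces, then so does their tensor product.

These follow by testing against indicators of intervals and against product functions, respectively, since the spans of these functions are dense in $L^1$.

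Assumption 1 is in force in Lemmas 12–14.

**Lemma 12 (Patching).** *Let $g\in\mathcal F$ and $\delta>0$. If $I$ is a short enough interval, every measurable function $I\to\mathcal K$ extends to a member of $\mathcal F$ within $L^1$ distance $\delta$ of $g$.*

*Proof.* Fix a small $\epsilon>0$. Outside $I$, use $(1-\epsilon)g+\epsilon v$ for a constant $v\in\mathcal K$. If $|a|=1$ throughout $\mathcal K$, any $v$ gives total mass one. Otherwise, $\{|a|:a\in\mathcal K\}$ contains a neighborhood of $1$, because $a_0$ is relatively interior. The value of $|v|$ that gives total mass one tends to $1$ as $|I|\to0$, uniformly over the function on $I$. So a suitable $v$ exists. The distance to $g$ is $O(\epsilon+|I|)$. ∎

**Lemma 13 (Continuity).** *If a learner is consistent on $\mathcal F$, then $R_n$ is finite and $L^1$-continuous on $\mathcal F$ for all large $n$.*

*Proof.* The risk at the constant density $a_0$ is finite for large $n$. Since $a_0$ is relatively interior, there is a $C'$ such that $a\le C'a_0$ coordinatewise for all $a\in\mathcal K$. Also, $d(a,b)\le C(1+d(a_0,b))$. Hence the integrands defining $R_n(f)$, for $f\in\mathcal F$, have a common integrable bound. Apply dominated convergence along almost everywhere convergent subsequences. ∎

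We describe unresolved oscillations by a simple kind of Young measure [2]. A *profile* $\nu$ consists of:

- a base density $f\in\mathcal F$;
- finitely many disjoint intervals $I$, on each of which $f$ is constant;
- for each $I$, a finitely supported law $\mu_I$ on $\mathcal K$ whose mean $\bar\mu_I$ is the value of $f$ on $I$.

Put $\nu_x=\mu_I$ for $x\in I$, and $\nu_x=\delta_{f(x)}$ elsewhere. Define

$$
R_n(\nu)=\mathbf E_f\iint d(a,h_n(x))\,\nu_x(da)\,dx .
$$

If every $\mu_I$ is a point mass, then $R_n(\nu)=R_n(f)$.

Suppose that $\mu_I=\sum_ip_i\mu_i$ is a finite mixture with all $p_i>0$. Cut $I$ into $M$ equal intervals, and cut each of these into pieces of relative lengths $p_i$. On the $i$th piece, use the law $\mu_i$ and the base value $\bar\mu_i$. This preserves the total mass, and so it defines a profile $\nu^M$. We call this operation *splitting*.

**Lemma 14 (Hidden Oscillations).** *Let the learner be consistent on $\mathcal F$.*

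*(a) As $n\to\infty$, we have $R_n(\nu)\to\sum_I|I|\int d(a,\bar\mu_I)\,\mu_I(da)$.*

*(b) For every $n$ covered by Lemma 13, we have $R_n(\nu^M)\to R_n(\nu)$ as $M\to\infty$.*

*Proof.* (a) For each $\delta>0$, there is a $C_\delta$ such that

$$
|d(a,b)-d(a,a')|\le\delta+C_\delta\,d(a',b)\qquad(a,a'\in\mathcal K,\ b\in\mathcal A).
$$

When $d(a',b)$ is small enough, this follows from items 1 and 2 of Assumption 1 and compactness. Otherwise it follows from item 3. Take $a'=f(x)$ and $b=h_n(x)$, and integrate. The distance between $R_n(\nu)$ and the claimed limit is then at most $\delta+C_\delta R_n(f)$.

(b) Let $f^M$ be the base density of $\nu^M$. Consider the ratios $f^M/f$ and $d\nu_x^M/d\nu_x$, under the measures $\mathbf P_f$ and $\nu_x(da)\,dx$ respectively. Both are bounded by $1/\min_ip_i$. Both equal $1$ outside $I$, and inside $I$ they are periodic in $x$ with mean $1$ and period $|I|/M$. Hence

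$$
\prod_{t=1}^n\frac{f^M}{f}(Z_t)\cdot\frac{d\nu^M_x}{d\nu_x}(a)
$$

converges weak-* to $1$. The function $\mathbf E[d(a,h_n(x))\mid Z_{1:n}]$ does not depend on $M$, and it is integrable by item 3 and Lemma 13. Integrating it against the display gives the claim. ∎

The last lemma is a quantitative counterpart. We need high moments of the likelihood ratio because the errors we compare tend to zero.

**Lemma 15 (Mixtures).** *Let $g$ be a density with values in $[1/2,2]$, and divide $[0,1]$ into $K$ equal cells. Let $f=g+\sum_j\Delta_j$, where the $\Delta_j$ are independent random functions and $\Delta_j$ is supported on cell $j$. Assume that*

$$
\int\Delta_j=0,\qquad \mathbf E\Delta_j(x)=0,\qquad |\Delta_j|\le\epsilon\le1/4 .
$$

*Then, for every integer $p\ge2$ and every statistic $W(Z_{1:n})\in[0,1]$,*

$$
\mathbf E_\Delta\mathbf E_f[W]\le\exp(C_pn^2\epsilon^4/K)\,(\mathbf E_gW)^{1-1/p}.
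$$

*Proof.* Let $\Lambda=\mathbf E_\Delta\prod_{t\le n}(f/g)(Z_t)$. With independent copies $\Delta^1,\dots,\Delta^p$,

$$
\mathbf E_g\Lambda^p=\mathbf E\Big(1+\sum_jT_j\Big)^n,\qquad
T_j=\sum_{S\subseteq[p],\,|S|\ge2}\int g\prod_{l\in S}\frac{\Delta^l_j}{g}.
$$

The $T_j$ are independent and centered, and $|T_j|\le2^{p+3}\epsilon^2/K$. The quantity in parentheses is nonnegative. Hoeffding's lemma therefore gives

$$
\mathbf E_g\Lambda^p\le\mathbf E\,e^{n\sum_jT_j}\le\exp(2^{2p+5}n^2\epsilon^4/K).
$$

Apply Hölder's inequality to $\mathbf E_g[\Lambda W]$, and use $W^{p/(p-1)}\le W$. ∎

## B Proofs of the Characterization and the Ascent Bounds

### B.1 Proof of Theorem 3

**Part (a).** Choose $\xi$ and $\mathcal P$ that violate (1), so that

$$
A_1:=\mathbf E\,d(\xi,\mathbf E[\xi\mid\mathcal P])>\Gamma A_0,\qquad A_0:=\mathbf E\,d(\xi,\mathbf E\xi).
$$

Let $\mathcal U_N$ be the set of $f\in\mathcal F$ such that $R_m(f)>\Gamma R_n(f)$ for some $m>n\ge N$. For large $N$, this set is open by Lemma 13. It suffices to show that it is dense.

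By Lemma 12, any member of $\mathcal F$ can be approximated by a density $g\in\mathcal F$ that equals $\mathbf E\xi$ on an arbitrarily short interval $I$. Let $\nu_0$ be the profile with base $g$ in which $\mu_I$ is the law of $\xi$. Fix $t$ with $\Gamma A_0|I|<t<A_1|I|$. We make four choices, in order.

1. By Lemma 14(a), choose $n\ge N$ with $\Gamma R_n(\nu_0)<t$.
2. Split $\mu_I$ into the conditional laws of $\xi$ given $\mathcal P$. By Lemma 14(b), a fine enough splitting gives a profile $\nu_1$ with $\Gamma R_n(\nu_1)<t$.
3. Lemma 14(a) gives $R_m(\nu_1)\to A_1|I|$. Choose $m>n$ with $R_m(\nu_1)>t$.
4. Split the finitely many laws of $\nu_1$ into point masses, one interval at a time. By Lemma 14(b), both strict inequalities can be preserved.

The resulting base density $f$ satisfies $\Gamma R_n(f)<t<R_m(f)$ and agrees with $g$ outside $I$. Thus $\mathcal U_N$ is dense.

**Part (b).** Choose distinct $b,b'\in\mathcal K$ with midpoint $a_0$. Let $h_{\rm noise}$ take the values $b$ and $b'$ on the two halves of $[0,1]$, in a uniformly random order. Set

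$$
c=\min_{a\in\mathcal K}\frac{d(a,b)+d(a,b')}2>0,\qquad
d_{\max}=\max_{\mathcal K\times\mathcal K}d,\qquad
\eta_k=\Big(\frac c{4d_{\max}}\Big)^k .
$$

Then $\mathbf E L_f(h_{\rm noise})\in[c,d_{\max}]$ for every $f\in\mathcal F$.

Let $\mathcal F_k$ be the compact convex set of members of $\mathcal F$ that are constant on level-$k$ cells. It contains $f_k$. Let $\hat h_k$ be the $L^2$ projection onto $\mathcal F_k$ of the level-$k$ histogram of the first $n_k$ observations. Then $\mathbf E\|\hat h_k-f_k\|_2^2\le2^k/n_k$. By uniform continuity of $d$ on $\mathcal K\times\mathcal K$, we can choose $n_1<n_2<\cdots$ such that, for every $f\in\mathcal F$,

$$
|\mathbf E_fL_f(\hat h_k)-b_k|\le c\eta_k/2,\qquad\text{where } b_k:=L_f(f_k).
$$

For $n_k\le n<n_{k+1}$, output $h_{\rm noise}$ with probability $\eta_k$, and $\hat h_k$ otherwise. For $n<n_1$, output $h_{\rm noise}$. The risk $R^{(k)}$ at stage $k$ satisfies

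$$
(1-\eta_k)b_k+c\eta_k/2\le R^{(k)}\le b_k+2d_{\max}\eta_k. \tag{2}
$$

Since $f_k\to f$ almost everywhere, $b_k\to0$ and the learner is consistent.

Suppose $\Gamma(d)<\infty$, and let $j\ge l>k$. Apply (1) on each level-$k$ cell, with $\xi=f_j$ and the level-$l$ partition. Letting $j\to\infty$ gives $b_l\le\Gamma(d)b_k$. By (2),

$$
R^{(l)}\le\Gamma(d)b_k+c\eta_k/2\le\frac{\Gamma(d)}{1-\eta_k}R^{(k)}. \tag{3}
$$

The risk is constant within a stage and $\eta_k\to0$, so the claim follows. ∎

### B.2 Proof of Theorem 4

The implication 1 ⇒ 2 is immediate, and 2 ⇒ 3 follows from Theorem 3(a).

**3 ⇒ 4.** Fix $b$ in the relative interior of $\mathcal K$. For a finitely supported law $\mu$ on $\mathcal K$, put $F_b(\mu)=\int[d(a,b)-d(a,\bar\mu)]\,\mu(da)$. For $z\in\mathcal K$, define

$$
\Psi(z)=\inf\Big\{\sum_ip_iF_b(\mu_i):\ \sum_ip_i\bar\mu_i=z\Big\},
$$

where the infimum is over finite mixtures. This function is bounded and convex. Inequality (1) with $\Gamma=1$ gives $\Psi(b)\ge0$, and the law $\delta_b$ gives $\Psi(b)\le0$.

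Let $c(b)$ be a subgradient of $\Psi$ at $b$. Then $F_b(\mu)\ge\langle c(b),\bar\mu-b\rangle$ for all $\mu$. With $S_b(a)=d(a,b)-\langle c(b),a-b\rangle$, this reads

$$
\int S_b\,d\mu\ge\int S_{\bar\mu}\,d\mu \tag{4}
$$

whenever $b$ and $\bar\mu$ are relatively interior.

Fix $a,a'\in\mathcal K$, and let $w=\frac12\delta_a+\frac12\delta_{a'}-\delta_{(a+a')/2}$. This signed measure annihilates affine functions, so

$$
J(b):=\int d(\cdot,b)\,dw=\int S_b\,dw .
$$

Let $b_0,b_1$ be relatively interior. There are finitely supported laws $\mu_0,\mu_1$ with these means that give positive mass to $a$, $a'$ and $(a+a')/2$. Put $\mu_t=(1-t)\mu_0+t\mu_1$ and $b_t=\bar\mu_t$. For some $\epsilon>0$ and all $t\in[0,1]$, both $\mu_t\pm\epsilon w$ are laws with mean $b_t$. Applying (4) to them gives

$$
\epsilon\,|J(b_{t'})-J(b_t)|\le\int(S_{b_{t'}}-S_{b_t})\,d\mu_t .
$$

Adding the same inequality with $t$ and $t'$ exchanged gives

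$$
2\epsilon\,|J(b_{t'})-J(b_t)|\le(t'-t)\int(S_{b_{t'}}-S_{b_t})\,d(\mu_0-\mu_1).
$$

Sum over $t=i/M$ and $t'=(i+1)/M$, for $0\le i<M$. The right side telescopes, so

$$
2\epsilon\,|J(b_1)-J(b_0)|\le\frac1M\int(S_{b_1}-S_{b_0})\,d(\mu_0-\mu_1).
$$

Letting $M\to\infty$ gives $J(b_1)=J(b_0)$. Thus $d(\cdot,b_1)-d(\cdot,b_0)$ preserves midpoints, and by continuity it is affine. Continuity extends this to all $b_0,b_1\in\mathcal K$.

**4 ⇒ 1.** Use the learner of Theorem 3(b). For $h\in\mathcal F_k$, average the affine function $d(\cdot,h)-d(\cdot,f_k)$ over the values of $f$ in each cell. This gives

$$
L_f(h)=b_k+L_{f_k}(h).
$$

It follows that $b_{k+1}\le b_k$ and $R^{(k)}\ge b_k+c\eta_k$. By (2), we get $R^{(k+1)}\le b_k+c\eta_k/2\le R^{(k)}$. Before stage 1, the risk is at least $b_1+c\ge R^{(1)}$.

**4 ⇒ 5.** Write $d(a,b)-d(a,a_0)=\langle\alpha(b),a\rangle+\alpha_0(b)$. The coefficients can be computed linearly from the values on an affine basis of $\mathcal K$, so they can be chosen continuous in $b\in\mathcal K$. Define

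$$
\ell(h,(x,y))=\alpha_y(h(x))+\int\alpha_0(h(x'))\,dx' .
$$

This loss is bounded, and $\mathbf E_f\ell(h,Z)=L_f(h)-L_f(a_0)$. Subtract the same identity for $h=f$.

**5 ⇒ 4.** Under condition 5, the map $f\mapsto L_f(h)-L_f(h')$ is affine. By Lemma 12, choose $h,h'\in\mathcal F$ equal to $b,b'$ on a short interval $I$. Choose $f\in\mathcal F$ equal to $a$ and $a'$ on the two halves of $I$, and obtain $f'$ by exchanging these two values. Evaluating the affine map at $f$, $f'$ and $(f+f')/2$ shows that $d(\cdot,b)-d(\cdot,b')$ preserves midpoints. ∎

### B.3 Proof of Corollary 5

For every $B>1$, the function $d(a,b)=a\varphi^*(b/a)$ satisfies Assumption 1 with $\mathcal K=[1/B,B]$. Items 1 and 2 hold because $\varphi^*$ is convex and vanishes only at $1$. Item 3 follows by iterating the growth condition and using convexity.

Apply Theorem 4 for every $B$. It shows that $a\mapsto b\varphi(a/b)-\varphi(a)$ is affine on $(0,\infty)$ for each $b>0$. Writing $\varphi'$ for the right derivative, the difference $\varphi'(a/b)-\varphi'(a)$ therefore does not depend on $a$. So $t\mapsto\varphi'(e^t)-\varphi'(1)$ is additive and monotone, and hence linear. Since $\varphi\ge0$ vanishes only at $1$, we obtain $\varphi(u)=c(u\ln u-u+1)$ with $c>0$.

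For the converse, we use smoothed histograms as in [4]. For $8^k\le n<8^{k+1}$, let $N_I$ count the first $8^k$ observations that fall in the level-$k$ cell $I$. Let $\hat h$ be constant on these cells, with mass $(N_I+1)/(8^k+2^k)$ on $I$.

If $I$ has probability $p_I>0$, then $\mathbf E[1/(N_I+1)]\le1/((8^k+1)p_I)$. Jensen's inequality gives

$$
\mathbf E\,\mathrm{KL}(f_k\|\hat h)\le\ln\frac{8^k+2^k}{8^k+1}\le4^{-k}.
$$

Let $w_k$ equal $+1$ on the left half and $-1$ on the right half of each cell. Output the density $\hat h\,(1+\sigma t_kw_k)$, where $\sigma$ is a uniform sign and $-\frac12\ln(1-t_k^2)=4^{-k}$. Averaging over $\sigma$ adds exactly $4^{-k}$ to the risk. Hence the risk at stage $k$ lies in

$$
\mathrm{KL}(f\|f_k)+[4^{-k},\,2\cdot4^{-k}].
$$

Finally, $\mathrm{KL}(f\|f_k)=\int f\ln f-\int f_k\ln f_k$ decreases to zero, by Jensen's inequality and Fatou's lemma. This proves monotonicity and consistency. ∎

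### B.4 Proof of Theorem 6

Let $W_n(f,g)=\mathbf E_f\mathrm{TV}(g,h_n)$. The triangle inequality gives

$$
\mathbf E_f|L_n(f)-\mathrm{TV}(f,g)|\le W_n(f,g). \tag{5}
$$

We use two continuity properties at a fixed $n$.

- Both $W_n(f,g)$ and $\mathbf E_f|L_n(f)-u|$ are continuous in $f$. Indeed, the law of the sample is $n$-Lipschitz in total variation, and $L_n(f)$ is $1$-Lipschitz for each sample.
- If $w_M\ge0$ are uniformly bounded and converge weak-* to $1$, then $W_n(fw_M/\int fw_M,\,g)\to W_n(f,g)$. This follows from the facts at the start of Appendix A.

**Part (a).** We prove a stronger claim. Given any $g_0\in\mathcal G$, there are $f\in\mathcal G$, $n\ge N$ and $m>\max\{n,\tau(n)\}$ such that

$$
\mathrm{TV}(f,g_0)<u+\delta,\qquad
\mathbf E_f|L_n(f)-u|<\delta,\qquad
\mathbf E_f|L_m(f)-(2u-u^2)|<\delta. \tag{6}
$$

Choose $q>0$ so small that $(1-q)u$ and $(1-q)u(2-q-u)$ are within $\delta/4$ of $u$ and $2u-u^2$, respectively. Put $t=(1-q)u/q$. Let $\delta'>0$ be small in terms of $\delta$, $u$ and $q$. We write $\{\cdot\}$ for the fractional part.

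*The first scale.* Choose $n\ge N$ with $W_n(g_0,g_0)<\delta/2$. For an integer $M$, let $E=\{x:\{Mx\}<q\}$. Let $p=1+t$ on $E$, and $p=1-u$ elsewhere. This function is periodic with mean one. By the two continuity properties, we can choose $M$ large and then $g_1\in\mathcal G$ such that

$$
W_n(g_1,g_0)<\delta/2,\qquad \|g_1-g_0p\|_1<\delta',\qquad \Big|\int_Eg_0-q\Big|<\delta' .
$$

*The second scale.* Choose $m>\max\{n,\tau(n)\}$ with $W_m(g_1,g_1)<\delta/2$. For an integer $M'$, define

$$
v(x)=\begin{cases}1+(t/q)\,\mathbb I\{\{M'x\}<q\},&x\in E,\\ \mathbb I\{\{M'x\}\ge u\},&x\notin E.\end{cases}
$$

The ratio $v/p$ is bounded in terms of $u$ and $q$, and it converges weak-* to $1$ as $M'\to\infty$. Let $f$ be $g_1v/p$, normalized to be a density. For large $M'$,

$$
W_n(f,g_0)<\delta/2,\qquad W_m(f,g_1)<\delta/2,\qquad \|f-g_0v\|_1=O_{u,q}(\delta').
$$

Moreover, as $M'\to\infty$,

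$$
\begin{aligned}
\tfrac12\textstyle\int g_0|v-1|&\to\tfrac t2\textstyle\int_Eg_0+\tfrac u2\int_{E^c}g_0=(1-q)u+O_{u,q}(\delta'),\\
\tfrac12\textstyle\int g_0|v-p|&\to t(1-q)\textstyle\int_Eg_0+u(1-u)\int_{E^c}g_0=(1-q)u(2-q-u)+O_{u,q}(\delta').
\end{aligned}
$$

So, for small $\delta'$ and large $M'$, the distances $\mathrm{TV}(f,g_0)$ and $\mathrm{TV}(f,g_1)$ are within $\delta/2$ of $u$ and $2u-u^2$. Now (5) gives (6). The inequalities are strict, so we may replace $f$ by a nearby member of $\mathcal G$.

**Part (b).** Let $\mathcal U_j$ be the set of $f\in\mathcal D$ for which there are $u>0$, $n\ge j$ and $m>\max\{n,\tau(n)\}$ such that

$$
a_n<u/2,\qquad \mathbf E_f|L_n(f)/u-1|<4^{-j},\qquad \mathbf E_f|L_m(f)/u-2|<4^{-j}.
$$

This set is open. To see that it is dense, apply (6) with an arbitrarily small $u<4^{-j}/2$, with $\delta<4^{-j}u/2$, and with $N$ large.

For $f\in\bigcap_{j\ge1}\mathcal U_j$, take witnesses $(u_j,n_j,m_j)$. The displayed expectations are summable in $j$. Hence $L_{n_j}(f)/u_j\to1$ and $L_{m_j}(f)/u_j\to2$, both in mean and almost surely. Also, $R_{m_j}(f)-R_{n_j}(f)\ge u_j/2>a_{n_j}$.

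**Part (c).** Write $o(f,h)=\int\min\{f,h\}=1-\mathrm{TV}(f,h)$, and let $o_l=o(f,f_l)$. Consider a level-$l$ cell $I$ on which $f_l=a>0$ and $h$ equals a constant $b$. Then

$$
\int_I\min\{f,b\}\le|I|\min\{a,b\},\qquad
\int_I\min\{f,b\}\le\frac{\max\{a,b\}}a\int_I\min\{f,a\}.
$$

Multiplying these bounds gives

$$
\int_I\min\{f,h\}\le\Big(\int_Ih\cdot\int_I\min\{f,f_l\}\Big)^{1/2},
$$

which also holds when $a=0$. Let $l\ge k$. By Cauchy–Schwarz, we obtain two consequences.

- Every density $h$ that is constant on level-$k$ cells satisfies $o(f,h)\le\sqrt{o_l}$.
- If $h_J$ is the uniform density on a level-$k$ cell $J$, then $o(f,h_J)\le(\int_J\min\{f,f_l\})^{1/2}$. For a uniformly random $J$, this gives $\mathbf E\,o(f,h_J)\le2^{-k/2}\sqrt{o_l}$.

For $k\ge2$, let $\eta_k=2^{-k}$. Let $\tilde h_k$ be the level-$k$ histogram of the first $n_k$ observations. By Hoeffding's inequality, choose $n_2<n_3<\cdots$ such that, for every $f$, we have $\tilde h_k\ge f_k-\eta_k/3$ everywhere with probability at least $1-\eta_k/3$.

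Put $\hat h_k=(1-\eta_k/3)\tilde h_k+\eta_k/3$. On that event, $\hat h_k\ge(1-\eta_k/3)f_k$. Therefore $\mathbf E\,o(f,\hat h_k)\ge(1-\eta_k)o_k$.

For $n_k\le n<n_{k+1}$, output $h_J$ for a random level-$k$ cell with probability $\eta_k$, and $\hat h_k$ otherwise. Let $O_k$ be one minus the risk at this stage. For $l>k$,

$$
O_k\le(1-\eta_k/2)\sqrt{o_l}\le(1-\eta_l)\sqrt{o_l},\qquad O_l\ge(1-\eta_l)^2o_l .
$$

Thus $O_l\ge O_k^2$, which is the claimed inequality. Within a stage, the inequality is trivial.

For $n<n_2$, output $h_J$ for a random level-$2$ cell. Its expected overlap is at most $\sqrt{o_l}/2$ for every $l\ge2$, so the same conclusion holds. Finally, $o_l\to1$, which gives consistency. ∎

## C Proofs of Monotonicity and Rates

### C.1 Proof of Lemma 9

Set

$$
\ell=\lceil8(\kappa+3)\ln n\rceil,\qquad N=\lfloor n/(2\ell)\rfloor,\qquad K=\lceil N^{2/(4\gamma+1)}\rceil\le n^2 .
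$$

Use the real trigonometric orthonormal basis, whose members are bounded by $\sqrt2$. Let $\Pi_k$ be the projection onto degrees less than $k$. For $k\le K$, let $T_k=\|\Pi_Kf-\Pi_kf\|_2^2$.

To estimate $T_k$, compute the empirical coefficients of degrees $k,\dots,K-1$ on two disjoint blocks of $N$ observations, and take the inner product of the two vectors. This estimate is unbiased. Since $f\le B$, each vector has covariance at most $(B/N)$ times the identity. The variance of the estimate is therefore at most $2BT_k/N+2KB^2/N^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most

$$
T_k/2+7B\sqrt K/N .
$$

Let $\hat T_k$ be the median of $\ell$ such estimates on disjoint pairs of blocks. It obeys the same bound except with probability $e^{-\ell/8}$.

Let $p_k$ be the empirical version of $\Pi_kf$, computed from all $n$ observations. By Hoeffding's inequality, each coefficient has squared error at most $1/N$, except with probability $2e^{-\ell/2}$. For large $n$, all these bounds hold together with probability at least $1-n^{-\kappa}$. On this event, for every $k\le K$,

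$$
\|f-p_k\|_2^2\le\frac{2k}N+T_k+B^2K^{-2\gamma}
\le\frac{2k}N+2(\hat T_k)_++\frac{14B\sqrt K}N+B^2K^{-2\gamma}=:\rho_k^2 .
$$

Choose the $k$ that minimizes $\rho_k$. Set $\rho=\rho_k$ and $\hat h=(p_k)_+/\int(p_k)_+$. We always have $\rho\ge1/n$. Since $\int p_k=1$, we have $\hat h\le(p_k)_+$. Hence, on the event above,

$$
\mathrm{TV}(f,\hat h)=\int(\hat h-f)_+\le\int(p_k-f)_+\le\rho .
$$

For the upper bound on $\rho$, let $s=\min\{\beta,2\gamma\}$ and consider $k=\lceil N^{1/(2s+1)}\rceil\le K$. We have $T_k\le B^2k^{-2s}$ and $\hat T_k\le3T_k/2+7B\sqrt K/N$. Therefore

$$
\rho^2\le C\big(N^{-2s/(2s+1)}+N^{-4\gamma/(4\gamma+1)}\big)\le C'r_n(s)^2. \qquad∎
$$

### C.2 Proof of Proposition 10

Let $C$ and $n_0$ serve for both applications of Lemma 9. Note that $1/\kappa<\beta_0/(2\beta_0+1)$. We can therefore choose $j_0\ge1$ such that, for all $j\ge j_0$,

$$
2^j\ge n_0,\qquad 43\,C\,r_{2^j}(\beta_0)\le1/4,\qquad 4\,C\,r_{2^j}(\beta_0)<2^{-j/\kappa}. \tag{7}
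$$

Fix $\beta\ge\beta_0$ and $f\in H(\beta)$. Let $G=\mathrm{TV}(f,h_{\rm bad})\in[3/4,1]$. The risk of the state $(h,\rho)$ is

$$
V=(1-8\rho)L+8\rho G,\qquad\text{where } L=\mathrm{TV}(f,h).
$$

Call an offer *valid* if the event of Lemma 9 holds for it. The first offer at stage $j$ is valid with probability at least $1-2^{-\kappa j}$. The same is true of the second offer if $\beta\ge\gamma$.

**Step 1: accepted offers do not increase the risk.** Suppose the first offer at stage $j$ is valid. Consider either offer at this stage, and suppose it is accepted. Write $L'$ and $V'$ for its error and risk. Then $L'\le U\le1/4$. For a paid update,

$$
V'-V=(1-8\rho)(L'-L)-8(\rho-\rho')(G-L')\le D-4(\rho-\rho')\le0 .
$$

For a certified update,

$$
V'\le U+8\rho'\le\min\{D-U,\,1/2\}\le\min\{L,G\}\le V .
$$

**Step 2: the first offer.** Suppose again that the first offer is valid. For this offer, $U=\rho'=\rho_j^0\le1/32$. If it is rejected, then

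$$
D<10\rho_j^0,\qquad \rho<\rho_j^0+D/4,\qquad L\le11\rho_j^0 .
$$

So, whether it is accepted or not, the state after this offer satisfies

$$
\rho\le4\rho_j^0,\qquad V\le43\rho_j^0. \tag{8}
$$

Let $S_j$ be the expectation of $V$ at the end of stage $j$. Step 1 and (8) give

$$
S_j\le43\,C\,r_{2^j}(\min\{\beta,2\beta_0\})+2^{-\kappa j}\le1/2. \tag{9}
$$

**Step 3: the second offer.** Suppose $\beta\ge\gamma$. With probability at least $1-4\cdot2^{-j}$, all offers made at stages $i$ with $j/\kappa<i\le j$ are valid. We work on this event.

By (7) and (8), the state just before the second offer at stage $j$ has $\rho<\min\{1/8,\,2^{-j/\kappa}\}$. It is therefore not the initial state. Every offer from stage $i$ has radius at least $2^{-i}$, so the state was offered at a stage $i>j/\kappa$. It is thus valid, which gives $L\le\rho$.

The second offer has $U\le\rho_j^1+2\rho_j^0\le1/4$ and $\rho_j^1\le1/32$. If it is accepted, the new risk is at most $9\rho_j^1$. If it is rejected, then

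$$
4(\rho-\rho_j^1)<D\le\rho+\rho_j^1 .
$$

In that case $\rho<\frac53\rho_j^1$, and so $V\le9\rho\le15\rho_j^1$. We conclude that

$$
S_j\le15\,C\,r_{2^j}(\min\{\beta,2\gamma\})+4\cdot2^{-j}. \tag{10}
$$

**Step 4: exact monotonicity.** For $j\ge j_0$ and $2^j\le n<2^{j+1}$, the risk of the algorithm is

$$
R^{(j)}=(1-2^{-j})S_j+2^{-j}G .
$$

The claimed rates follow from (9) and (10), after enlarging the constant to cover $n<2^{j_0}$.

Step 1 gives $S_{j+1}\le S_j+2^{-\kappa(j+1)}$. By (9), we also have $G-S_{j+1}\ge1/4$. Since $\kappa\ge4$,

$$
R^{(j+1)}-R^{(j)}=(1-2^{-j})(S_{j+1}-S_j)-2^{-j-1}(G-S_{j+1})\le2^{-\kappa(j+1)}-2^{-j-3}\le0 .
$$

For $n<2^{j_0}$, the risk is $G\ge R^{(j_0)}$. ∎

### C.3 Proof of Proposition 11

**Building blocks.** Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Put $c_\psi=\frac12\int|\psi|$.

Fix an integer $J$ and a smooth function $\chi$, compactly supported in $(0,1)$, such that $0\le\chi\le1$ and

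$$
\lambda:=2(1-1/J)\int\chi>2-\delta .
$$

For $z\in\{1,\dots,J\}$, define

$$
v_z(x)=\sum_{i=1}^J(1-J\,\mathbb I\{i=z\})\,\chi(Jx-i+1).
$$

These functions satisfy $\int v_z=0$, $\sum_zv_z=0$, $|v_z|\le J$ and $v_z\le1$. Consequently,

$$
\int_0^1|1-v_z|=1,\qquad \int_0^1|v_z|=\lambda. \tag{11}
$$

**A random density with two scales.** Let $\epsilon\to0$, and let $c>0$ be a small constant. Put $K=\lfloor(c/\epsilon)^{1/\beta}\rfloor$. Let $K'$ be the largest multiple of $K$ not exceeding $(c/\epsilon)^{1/\beta_0}$. Then $K'/K\to\infty$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_K$ and independent uniform indices $z_1,\dots,z_{K'}\in\{1,\dots,J\}$. With $x_i=(i-1)/K'$, define

$$
\psi_\sigma(x)=\sum_{j=1}^K\sigma_j\psi(Kx-j+1),\qquad g_\sigma=1+\epsilon\psi_\sigma,
$$

$$
f(x)=g_\sigma(x)-\epsilon\sum_{i=1}^{K'}\psi_\sigma(x_i)\,v_{z_i}(K'x-i+1).
$$

For small $\epsilon$, both are smooth periodic densities with values in $[1/2,2]$.

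We check their smoothness classes with Jackson's theorem [9]. It states that a periodic $C^r$ function $w$ is within uniform distance $C_rk^{-r}\|w^{(r)}\|_\infty$ of a trigonometric polynomial of degree less than $k$. Take an integer $r\ge\beta$. The approximation errors of $g_\sigma-1$ and $f-g_\sigma$ are then at most

$$
C\epsilon\min\{1,(K/k)^r\}\le Cc\,k^{-\beta}\qquad\text{and}\qquad C\epsilon\min\{1,(K'/k)^r\}\le Cc\,k^{-\beta_0}.
$$

For small $c$, this gives $g_\sigma\in H(\beta)$ and $f\in H(\beta_0)$.

The function $\psi_\sigma$ varies by $O(K/K')=o(1)$ on each fine cell. By (11), uniformly in $\sigma$ and $z$,

$$
\mathrm{TV}(f,\mathbf 1)=(c_\psi+o(1))\epsilon,\qquad \mathrm{TV}(f,g_\sigma)=(\lambda c_\psi+o(1))\epsilon. \tag{12}
$$

**Two sample sizes.** Choose $\alpha$ and $\alpha'$ with

$$
\frac1{s'}<\alpha<\frac1{2\beta},\qquad \frac1s<\alpha'<\frac1{2\beta_0},
$$

and set $n=\lceil\epsilon^{-2-\alpha}\rceil$ and $m=\lceil\epsilon^{-2-\alpha'}\rceil$. Since $s\le\beta$, we have $\alpha'>\alpha$. So $m>n\ge N$ for small $\epsilon$.

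The upper bounds on $\alpha$ and $\alpha'$ give

$$
n^2\epsilon^4/K\to0,\qquad m^2\epsilon^4/K'\to0 .
$$

The lower bounds, together with the assumed rates, give a $\zeta>0$ such that, for small $\epsilon$,

$$
R_n(\mathbf 1)\le\epsilon^{1+\zeta},\qquad \max_\sigma R_m(g_\sigma)\le\epsilon^{1+\zeta}.
$$

Fix an integer $p$ with $(1+\zeta)(1-1/p)>1$.

We apply Lemma 15 twice, with amplitude $(J+1)\epsilon$. In each case the statistic is averaged over the learner's seed.

First take $g=\mathbf 1$ and the $K$ coarse cells. The restrictions of $f-1$ to these cells are independent and integrate to zero. They are centered because each is proportional to its sign $\sigma_j$. Hence

$$
\mathbf E_{\sigma,z}\mathbf E_f\,\mathrm{TV}(\mathbf 1,h_n)=o(\epsilon).
$$

Next condition on $\sigma$, and take $g=g_\sigma$ and the $K'$ fine cells. The restrictions of $f-g_\sigma$ are independent and integrate to zero. They are centered because $\sum_zv_z=0$. Hence

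$$
\mathbf E_{\sigma,z}\mathbf E_f\,\mathrm{TV}(g_\sigma,h_m)=o(\epsilon).
$$

Combining these two bounds with (5) and (12) gives

$$
\mathbf E_{\sigma,z}\big[R_m(f)-(2-\delta)R_n(f)\big]=(\lambda-2+\delta)\,c_\psi\epsilon+o(\epsilon).
$$

This is positive for small $\epsilon$, so some realization of $f$ has the required ascent. ∎

### C.4 Proof of Theorem 7

Proposition 10 gives 2 ⇒ 1.

For the converse, suppose condition 1 holds, and let $\mathcal B=\{\beta:s(\beta)>2\beta_0\}$. If $\mathcal B$ is empty, then $s\le s_{2\beta_0}$. Otherwise let $\gamma=\inf\mathcal B$. Since $s(\beta)\le\beta$, we have $\gamma\ge2\beta_0$.

The uniform density belongs to every $H(\beta')$, and the learner is monotone on $H(\beta_0)$. Proposition 11 therefore implies that $s(\beta')\le2\beta$ for every $\beta'\ge\beta_0$ and every $\beta\in\mathcal B$. Thus $s\le2\gamma$ everywhere. By the definition of $\gamma$, we also have $s(\beta)\le2\beta_0$ for $\beta<\gamma$. Together with $s(\beta)\le\beta$, these bounds give $s\le s_\gamma$. ∎
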